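\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\def\E{\mathbb{E}}\def\P{\mathbb{P}}\def\Q{\mathbb{Q}}\def\R{\mathbb{R}}
\def\Pc{\mathcal{P}}\def\Fc{\mathcal{F}}\def\Ec{\mathcal{E}}
\def\Pb{\overline{\P}}\def\Pcb{\overline{\Pc}}\def\Fcb{\overline{\Fc}}
\def\om{\omega}\def\Om{\Omega}\def\eps{\varepsilon}\def\1{\mathbf{1}}

\title{The number of fictitious prices in utility maximization\\ with proportional transaction costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deng, Tan and Yu showed that robust exponential utility maximization with proportional transaction costs has the same value as a frictionless problem in which nature picks a fictitious price from the bid-ask spread. We ask how many fictitious prices per node are needed if one frictionless market is to value all claims bounded by one. Consider $m$ risky assets, $T$ periods, a constant cost rate and $N$ prices per node. For markets with a single prior, atomless transitions and a martingale mid price between fixed positive bounds, the error can be made to vanish if and only if $N/T^{m/2}\to\infty$. The lower bound holds in every such market, even if the prices depend on its whole history. The upper bound is achieved by a uniform grid and extends to convex product families of martingale priors. Under drift uncertainty of a fixed size per period the error is $O(TN^{-1/m})$, and in the interval model the threshold is exactly $T^m$. The main tool is a discrete estimate of Aleksandrov--Krylov type for random finite sets of prices.
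\end{abstract}

\noindent\textbf{MSC.} Primary: 60G42, 49M29; secondary: 49L20, 91B16.

\section{Introduction}

A standard way to study optimal investment with proportional transaction costs is to compare it with frictionless trading at a price inside the bid-ask spread. A price that reproduces the optimal value is called a shadow price. It exists on finite probability spaces \cite{KMK}, but not in general \cite{CMS}. It also depends on the investor's liability, so a new one must be found for each claim.

Model uncertainty, in the discrete time framework of Bouchard and Nutz \cite{BN}, offers a reduction that does not depend on the claim. Bouchard, Deng and Tan \cite{BDT} enlarge the sample space and let nature choose a fictitious price anywhere in the spread at each date. They prove that this randomization preserves superhedging prices; see also Bayraktar and Burzoni \cite{BB}. Deng, Tan and Yu \cite{DTY} extend it to exponential utility and deduce a convex duality theorem. Their minimax argument shows that the investor gains nothing from observing the fictitious price. Hence a single frictionless market values all claims correctly. However, it has a continuum of additional states at each node, which the dynamic programming equation must carry.

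The objective of this paper is to determine how far this enlargement can be reduced. We allow $N$ fictitious prices at each date and for each market history. They may be designed with full knowledge of the market. As in \cite{BDT,DTY}, the set of available prices depends neither on the claim nor on nature's earlier choices of fictitious price. We take $m$ risky assets, $T$ periods, a constant cost rate, unit risk aversion and no static options. Let $e(N)$ be the least achievable error in the certainty equivalent, uniformly over claims bounded by one, and put $\rho=TN^{-2/m}$.

We obtain three results. First, suppose that the mid price is bounded, bounded away from zero, and a martingale under a single prior with atomless transitions. Then
\[
C^{-1}\rho\ \le\ e(N)\ \le\ C\sqrt{\rho\log(1/\rho)}\qquad(T\ge2,\ \rho\le1/2),
\]
and $e(N)$ is bounded below when $\rho>1/2$. So the critical number of prices is $T^{m/2}$ in \emph{every} such market. The upper bound also holds for convex product families of martingale priors, as under volatility uncertainty. Secondly, drift uncertainty can square the critical number. If the drift is uncertain by a fixed amount per period, then $e(N)\le C\min\{1,TN^{-1/m}\}$, and for large $T$ this order is attained in the interval model. Finally, we show that the error can be most of the transaction cost. With constant quotes and $o(T^{(k+1)/2})$ prices, there are small claims for which the fictitious market recovers asymptotically at most the fraction $\sqrt{\pi k/(2m)}$ of the cost. With $o(\sqrt T)$ prices it recovers nothing to first order.

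We are not aware of an earlier lower bound on the size of such a randomization. The closest quantitative work is by Roux and Xu \cite{RX}. They treat exponential disutility with one risky asset on a finite probability space, and give an error bound for a piecewise linear approximation of the dual recursion. Zhang and Sun \cite{ZS} prove lower bounds of order $(T/\eps)^{m/2-1}$, in dimension $m$ and at accuracy $\eps$, on the iterations of a dual dynamic programming algorithm. Those bounds concern constructed instances, whereas our first bound applies to each market in the class above. A related phenomenon is that a streaming algorithm needs $\Omega(\log T)$ bits to compute the majority of $T$ fair coins with high probability \cite{BGW}.

Our first lower bound adapts the idea behind the Aleksandrov--Krylov estimates \cite{Kry}, namely to build a small convex function that is strongly curved on a prescribed small set; see \cite{KT} for a discrete version. Here the set is random, and the estimate must hold for exponential moments. The upper bounds use unbiased random rounding, as in dual quantization \cite{PW}.

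Section \ref{sec:model} defines the market and its finite randomizations. Section \ref{sec:results} states the results, and Section \ref{sec:proofs} proves them. A selection lemma is deferred to the Appendix.

\paragraph{Notation.} Products and quotients of vectors are taken componentwise, and $\1=(1,\dots,1)$. We write $x\cdot y$ for the inner product, $|x|$ for the Euclidean norm, and $|x|_1$, $|x|_\infty$ for the other usual norms. For processes, $\Delta X_{t+1}=X_{t+1}-X_t$ and $(H\circ X)_t=\sum_{u\le t}H_u\cdot\Delta X_u$. The relative entropy of $\Q$ with respect to $\P$ is $\Ec(\Q,\P)$. We often use the bound
\begin{equation}\label{eq:mgf}
\log\E[e^U]\le\E[U]+\E[U^2]\qquad\text{if }|U|\le1 .
\end{equation}

\section{Market model and problem formulation}\label{sec:model}

\subsection{Market model and preliminaries}

\paragraph{The priors.} Let $\Om_1$ be a Polish space, $\Om_t=\Om_1^t$ and $\Om=\Om_T$, with $\Om_0$ a singleton. Write $\om^t=(\om_1,\dots,\om_t)$, and let $\Fc_t$ be the universal completion of $\sigma(\om^t)$. For $t<T$ we are given nonempty convex sets $\Pc_t(\om^t)$ of probabilities on $\Om_1$, with analytic graph. The set $\Pc$ consists of the products $\P_0\otimes\dots\otimes\P_{T-1}$ of universally measurable selectors of these sets.

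\paragraph{The market.} There are $m\ge1$ risky assets and cash. The mid price $S_t:\Om_t\to(0,\infty)^m$ is Borel, and the cost rate is $\lambda\in(0,1)$. With $\Lambda=[1-\lambda,1+\lambda]^m$, the spread and the solvency cone are
\[
I_t=S_t\Lambda,\qquad K_t=\{x\in\R^{m+1}:x\cdot(y,1)\ge0\text{ for all }y\in I_t\}.
\]
A claim is a Borel map $\xi:\Om\to\R^{m+1}$. Its value at the price $y$ is $\xi(y):=\xi\cdot(y,1)$. We only consider claims for which $\|\xi\|:=\sup_\om\max_{y\in I_T}|\xi(y)|$ is finite. The certainty equivalent cost of delivering $\xi$ is
\[
\Pi(\xi):=\inf_\eta\sup_{\P\in\Pc}\log\E^\P\Big[\exp\Big(\Big(\xi-\sum_{t=0}^T\eta_t\Big)^{m+1}\Big)\Big].
\]
Here the superscript denotes the cash coordinate. The infimum is over adapted $\eta$ such that $\eta_t\in-K_t$ quasi-surely and the first $m$ coordinates of $\xi-\sum_t\eta_t$ vanish. Thus $-e^{\Pi(\xi)}$ is the maximal robust expected utility for $U(x)=-e^{-x}$. Trading only at $T$ gives
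\begin{equation}\label{eq:notrade}
\Pi(\xi)\le\sup_{\P\in\Pc}\log\E^\P\big[\exp\max_{y\in I_T}\xi(y)\big]\le\|\xi\|.
\end{equation}

\paragraph{The duality.} In all markets below, each $\Pc_t$ has a universally measurable selector under which $S_{t+1}$ has mean $S_t$. We call it a martingale kernel. Taking conditional expectations under this kernel shows that an $\Fc_t$-measurable position which is quasi-surely in $K_{t+1}$ is quasi-surely in $K_t$. This is the condition $\mathrm{NA2}(\Pc)$. Therefore \cite[Theorem 1]{DTY}, without static options, gives
\begin{equation}\label{eq:dual}
\Pi(\xi)=\sup\big\{\E^\Q[\xi(Z_T)]-\Ec(\Q,\P)\big\},
\end{equation}
where $\P\in\Pc$, $\Q\ll\P$, and $Z$ is a $\Q$-martingale with $Z_t\in\operatorname{int}I_t$, $\Q$-a.s.

\subsection{Finite randomizations}

\begin{Definition}
A \emph{randomization with $N$ prices} is a family $G=(x_t^j)_{0\le t\le T,\,1\le j\le N}$ of Borel maps $x_t^j:\Om_t\to\R^m$ with $x_t^j\in I_t$. Repetitions are allowed.
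\end{Definition}

On the enlarged space $\Om\times\{1,\dots,N\}^{T+1}$, with coordinates $(\om,\theta)$, the fictitious price is $X_t=x_t^{\theta_t}(\om^t)$. Let $\Fcb_t$ be the universal completion of $\sigma(\om^t,\theta_0,\dots,\theta_t)$. Let $\Pcb$ be the set of laws under which, for each $t<T$, the conditional law of $\om_{t+1}$ given $\Fcb_t$ belongs a.s.\ to $\Pc_t(\om^t)$. Define
\[
\Pi_G(\xi):=\inf_H\sup_{\Pb\in\Pcb}\log\E^{\Pb}\big[\exp\big(\xi(X_T)+(H\circ X)_T\big)\big],
\]
where $H$ ranges over the $(\Fcb_t)$-predictable processes, so that the investor holds $-H$. When all interior points of $I_t$ are available, the corresponding value is $\Pi(\xi)$; see \cite[Proposition 1, Section 4.2 and Theorem 2]{DTY}. We study
\[
e(N):=\inf_G\ \sup_{\|\xi\|\le1}\big(\Pi(\xi)-\Pi_G(\xi)\big),
\]
where $G$ ranges over the randomizations with $N$ prices. The next lemma collects the usual weak duality inequalities.

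\begin{Lemma}\label{lem:weak}
{\rm(i)} $\Pi_G(\xi)\le\Pi(\xi)$.

{\rm(ii)} Let $(\om,\theta)$ be adapted on a filtered space with two probabilities $\Q'$ and $\P'$. If $X$ is a $\Q'$-martingale and the $\P'$-law of $(\om,\theta)$ is in $\Pcb$, then $\Pi_G(\xi)\ge\E^{\Q'}[\xi(X_T)]-\Ec(\Q',\P')$.

{\rm(iii)} If $\P\in\Pc$ and $Z$ is a $\P$-martingale with $Z_t\in I_t$ a.s., then $\Pi(\xi)\ge\E^\P[\xi(Z_T)]$.
\end{Lemma}

\begin{proof}
(i) The kernels of the $\Om$-marginal of $\Pb\in\Pcb$ are finite mixtures of elements of $\Pc_t$, so this marginal is in $\Pc$. Given $\eta$, let $-H_{t+1}$ be the risky part of $\eta_0+\dots+\eta_t$. Since $\eta_t\cdot(X_t,1)\le0$, we have $(\xi-\sum_t\eta_t)^{m+1}\ge\xi(X_T)+(H\circ X)_T$.

(ii) Fix $H$ and let $F=\xi(X_T)+(H\circ X)_T$. We may assume that $\Ec(\Q',\P')$ and $\E^{\P'}[e^F]$ are finite. The inequality $xy\le e^x+y\log y$ then shows that $(H\circ X)_T^+$ is $\Q'$-integrable. A martingale transform with this property is a martingale \cite[Theorems 1 and 2]{JS}. It remains to use $\log\E^{\P'}[e^F]\ge\E^{\Q'}[F]-\Ec(\Q',\P')$.

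(iii) Apply (i) and (ii) with a Borel version of $Z$ as the only price.
\end{proof}

Taking $S$ as the only price and using martingale kernels gives $\Pi(\xi)\ge\Pi_G(\xi)\ge-\|\xi\|$. With \eqref{eq:notrade}, this shows that $0\le e(N)\le2$.

\section{The size of the randomization}\label{sec:results}

\subsection{Martingale priors}

\begin{Assumption}\label{ass:M}
There is $c\ge1$ such that $c^{-1}\le S^i_t\le c$ for all $i$ and $t$. For all $t<T$ and $\om^t$, the price $S_{t+1}$ has mean $S_t$ under every element of $\Pc_t(\om^t)$.
\end{Assumption}

\begin{Assumption}\label{ass:A}
$\Pc_t(\om^t)=\{\P_t(\om^t)\}$ for a Borel kernel $\P_t$ whose values are atomless.
\end{Assumption}

Both hold, for example, in a driftless Black--Scholes model that is stopped at the boundary of $[c^{-1},c]^m$ and observed at any $T$ dates.

\begin{Theorem}\label{thm:mart}
Let Assumption \ref{ass:M} hold, $T\ge2$ and $\rho=TN^{-2/m}$. There is $C>0$, depending only on $m,\lambda,c$, such that:

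{\rm(i)} if $\rho\le1/2$, then $e(N)\le C\sqrt{\rho\log(1/\rho)}$;

{\rm(ii)} if Assumption \ref{ass:A} also holds, then $e(N)\ge C^{-1}\min\{1,\rho\}$.
\end{Theorem}

\begin{Remark}
(i) The claim in the lower bound depends on $G$. This is unavoidable: by \eqref{eq:dual} and Lemma \ref{lem:weak}, one well chosen price values any given claim with arbitrary accuracy.

(ii) At each small fixed accuracy, the theorem determines the necessary $N$ up to a factor independent of $T$. It does not determine the exact dependence on the accuracy.
\end{Remark}

\subsection{Drift uncertainty}

\begin{Assumption}\label{ass:D}
There is $\beta\in(0,1)$ such that, for all $t<T$ and $v\in\{-1,1\}^m$, some universally measurable selector $\P_t^v$ of $\Pc_t$ gives $S_{t+1}$ the mean $S_t(\1+\beta v)$.
\end{Assumption}

The average of the $\P_t^v$ is then a martingale kernel. The basic example is the \emph{interval model}, in which $\Om_1=[1-\beta,1+\beta]^m$, $S_0=\1$, $S_{t+1}=S_t\om_{t+1}$, and $\Pc_t$ contains all probabilities on $\Om_1$.

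\begin{Theorem}\label{thm:drift}
There are $C,L>0$, depending only on $m,\lambda,\beta$, such that:

{\rm(i)} under Assumption \ref{ass:D}, $e(N)\le C\min\{1,TN^{-1/m}\}$;

{\rm(ii)} in the interval model with $T\ge L$, $e(N)\ge C^{-1}\min\{1,TN^{-1/m}\}$.
\end{Theorem}

The two theorems give the thresholds announced above.

\begin{Corollary}
Consider markets indexed by $T\to\infty$, with $m,\lambda$ and $c$ or $\beta$ fixed. Under Assumptions \ref{ass:M} and \ref{ass:A}, $e(N_T)\to0$ if and only if $N_T/T^{m/2}\to\infty$. In the interval model, $e(N_T)\to0$ if and only if $N_T/T^m\to\infty$.
\end{Corollary}

\subsection{Indifference prices below the threshold}

Let $\Pc=\{\P\}$. A \emph{coin sequence} is a sequence of Borel maps $b_t:\Om_t\to\{-1,1\}^m$ such that $b_t$ is uniform and independent of $\Fc_{t-1}$. Suppose that $S\equiv\1$. Then $\Pi(0)=0$, so $\Pi$ is the seller's indifference price. For $\alpha>0$ and a coin sequence, set
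\[
W_t=T^{-1/2}(b_1+\dots+b_t),\qquad \xi_T(y)=\alpha W_T\cdot(y-\1).
\]
This claim exchanges a random number of shares for cash at the mid price. Its price is entirely due to transaction costs.

\begin{Theorem}\label{thm:stair}
For each $T$, let $S\equiv\1$ and let Assumption \ref{ass:A} hold. Fix $m,\lambda,\alpha$ and an integer $0\le k<m$, and let $T\to\infty$.

{\rm(i)} For any coin sequences, all limit points of $\Pi(\xi_T)-\alpha\lambda m\sqrt{2/\pi}$ lie in $[0,m\alpha^2\lambda^2/2]$.

{\rm(ii)} For any randomizations $G_T$ with $N_T=o(T^{(k+1)/2})$ prices, there are coin sequences such that
\[
\limsup_T\Pi_{G_T}(\xi_T)\le\alpha\lambda\sqrt{km}+m\alpha^2\lambda^2 .
\]

{\rm(iii)} If $k\ge1$ divides $m$ and $N_T/T^{k/2}\to\infty$, there are randomizations $G_T$ with $N_T$ prices such that $\liminf_T\Pi_{G_T}(\xi_T)\ge\alpha\lambda\sqrt{2km/\pi}$ for all coin sequences.
\end{Theorem}

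Thus, when $k$ divides $m$ and $T^{k/2}\ll N_T\ll T^{(k+1)/2}$, the fraction of the price that can be guaranteed for these claims lies between $\sqrt{k/m}$ and $\sqrt{\pi k/(2m)}$, in the limit $T\to\infty$ followed by $\alpha\to0$.

\section{Proof of main results}\label{sec:proofs}

Under Assumption \ref{ass:M}, all prices lie in $[0,2c]^m$, which has diameter $M:=2c\sqrt m$. Under Assumption \ref{ass:A}, we write $\P$ for the prior and $\E_t$ for integration of $\om_{t+1}$ against $\P_t(\om^t)$.

\subsection{A potential for finitely many prices}

The next result is the key estimate. It shows that, when there are few prices, even a position that depends slightly on the \emph{next} coin has controlled exponential moments. In this sense the fictitious price cannot follow the coin.

\begin{Proposition}\label{prop:pot}
Let Assumptions \ref{ass:M} and \ref{ass:A} hold, and let $G$ have $N$ prices. Fix $n\le T$, $z\in\Lambda$, an integer $0\le k<m$, numbers $\ell,\nu>0$, and $0<r\le1/M$. For $t<n$, let $J_t\subseteq\{1,\dots,N\}$ depend on $\om^t$ in a Borel way, and put $\mathcal N=\E^\P\sum_{t<n}\#J_t$.

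There is a coin sequence $b_1,\dots,b_n$ with $\E^\P[S_{t+1}\,|\,\Fc_t,b_{t+1}]=S_t$, and there are bounded Borel functions $\phi_t\in\R$, $p_t\in\R^m$ and $R_t$ of $(\om^t,\theta_t)$, where $R_t$ is an orthogonal projection of rank $0$ or $m-k$, such that
\begin{align}
\phi_t&\le r|X_t-S_tz|\qquad(t\le n),\label{eq:p1}\\
-\phi_0&\le r|X_0-S_0z|+r^2M^2+m^{2m}e^{1+n\nu}\,\nu\,\mathcal N\,(\ell/r)^{k+1},\label{eq:p2}
\end{align}
and, for all $\Pb\in\Pcb$ and $t<n$,
\begin{equation}\label{eq:p3}
\log\E^{\Pb}\Big[\exp\big((p_t+\ell R_tb_{t+1})\cdot\Delta X_{t+1}-\Delta\phi_{t+1}\big)\,\Big|\,\Fcb_t\Big]\le-\nu1_{\{\theta_t\in J_t,\ R_t=0\}} .
\end{equation}
\end{Proposition}

\begin{proof}
\emph{Step 1: construction.} Let $B\subset\R^m$ be the closed ball of radius $r$ about $0$. A \emph{configuration} is a pair $(p,R)$, with $R$ an orthogonal projection of rank $m-k$, whose points $p+\ell Rv$, $v\in\{-1,1\}^m$, all lie in $B$. Configurations form a compact set. If it is empty, a maximum over it is $-\infty$.

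We define random functions $\psi_t$ on $B$ backwards, starting from $\psi_n(p)=p\cdot S_nz$. Given $\psi_{t+1}$, set
\begin{align*}
\bar\psi_t(p)&=\log\E_t[e^{\psi_{t+1}(p)}],\qquad f_t^j(p)=p\cdot x_t^j-\bar\psi_t(p),\\
g_t^j&=\max\Big\{\max_Bf^j_t-\nu,\ \max_{(p,R)}\min_vf^j_t(p+\ell Rv)\Big\},\\
\psi_t(p)&=\max\Big\{\bar\psi_t(p),\ \max_{j\in J_t}\,(p\cdot x_t^j-g_t^j)\Big\}.
\end{align*}
By induction and H\"older's inequality, $\psi_t$ and $\bar\psi_t$ are bounded, Borel in $\om^t$, and convex and continuous in $p$. Jensen's inequality and $g^j_t\ge\max_Bf_t^j-\nu$ give
\begin{equation}\label{eq:sandwich}
p\cdot S_tz\le\bar\psi_t(p)\le\psi_t(p)\le\bar\psi_t(p)+\nu .
\end{equation}
Put $\phi_t=\max_{p\in B}(p\cdot X_t-\psi_t(p))$. Then \eqref{eq:p1} holds.

\emph{Step 2: the one-period inequality.} Suppose that $\theta_t=j$. We always have $\phi_t\le\max_Bf_t^j$, and $\phi_t\le g_t^j$ if $j\in J_t$. If $j\in J_t$ and $g_t^j$ equals the second term in its definition, let $(p_t,R_t)$ be a maximizing configuration. Otherwise let $R_t=0$ and let $p_t$ maximize $f_t^j$. These choices can be made Borel by the measurable maximum theorem \cite[Theorem 18.19]{AB}. In all cases,
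\begin{equation}\label{eq:config}
f_t^j(p_t+\ell R_tv)\ge\phi_t+\nu1_{\{j\in J_t,\ R_t=0\}}\qquad\text{for all }v\in\{-1,1\}^m.
\end{equation}

Let $b_{t+1}$ be given by Lemma \ref{lem:coin} for the following finite list of functions: $1$, the coordinates of $S_{t+1}$, and $\exp\psi_{t+1}(p_t+\ell R_tv)$ for all $v$ and all $N$ values of $\theta_t$. The first two items give the stated properties of the coins. With $q=p_t+\ell R_tb_{t+1}\in B$, we have
\[
q\cdot\Delta X_{t+1}-\phi_{t+1}\le\psi_{t+1}(q)-q\cdot X_t .
\]
The right side does not involve $\theta_{t+1}$. By the choice of $b_{t+1}$, the conditional expectation of its exponential is $2^{-m}\sum_v\exp(-f_t^j(p_t+\ell R_tv))$. Now \eqref{eq:config} gives \eqref{eq:p3}.

\emph{Step 3: the initial value.} The functions $\psi_t$ and $\bar\psi_t$ differ only on the convex sets $O_t^j=\{p\in B:f_t^j(p)>g_t^j\}$, $j\in J_t$. By the definition of $g_t^j$, no configuration has all its points in $O_t^j$.

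Suppose that $O_t^j$ has positive volume. By John's theorem \cite{John}, it contains an open ellipsoid whose closure, dilated by $m$ about its center, covers $O_t^j$. Let the semi-axes be $s_1\ge\dots\ge s_m$; they are at most $r$. If $s_{m-k}>\ell\sqrt m$, the center and the projection onto the first $m-k$ axes form a configuration inside $O_t^j$. So the last $k+1$ semi-axes are at most $\ell\sqrt m$, and
\[
\operatorname{vol}(O_t^j)\le m^{2m}(\ell/r)^{k+1}\operatorname{vol}(B).
\]

Let $\Psi_t(p)=\exp(\psi_t(p)-p\cdot S_0z)$. By \eqref{eq:sandwich} and $rM\le1$, we have $\Psi_t\le e^{1+n\nu}$ and
\[
\Psi_t(p)-\E_t[\Psi_{t+1}(p)]\le\nu e^{1+n\nu}\sum_{j\in J_t}1_{O_t^j}(p).
\]
Also $\E^\P[\Psi_n(p)]\le1+r^2M^2$, because $e^u\le1+u+u^2$ for $|u|\le1$. Take expectations, sum over $t$, and average over $p\in B$. We find a point $p\in B$ with
\[
\Psi_0(p)\le1+r^2M^2+m^{2m}e^{1+n\nu}\nu\mathcal N(\ell/r)^{k+1}.
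\]
Since $-\phi_0\le\log\Psi_0(p)+p\cdot(S_0z-X_0)$, this proves \eqref{eq:p2}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mart} (lower bound)}

Fix $G$ and let $n=T-1$. For numbers $a\in(0,\lambda/6]$ and $r\in(0,1/M]$, to be chosen at the end, put
\[
\kappa=\frac1{360M^2},\qquad s=\frac a{\sqrt{mn}},\qquad \ell=\frac{\kappa s}{mc},\qquad\nu=\frac{\kappa s^2}{2mc^2}.
\]
Note that $n\nu=\kappa a^2/(2m^2c^2)\le1$.

\emph{Step 1: a window with few prices.} For $z\in[1-\lambda/2,1+\lambda/2]^m$, let
\[
J_t=\{j:|x_t^j/S_t-z|_\infty\le4a\}.
\]
This cube of values of $z$ contains at least $(\lambda/9a)^m$ points of a lattice of mesh $9a$, and the corresponding sets $J_t$ are disjoint. We can therefore fix $z$ with $\mathcal N\le nN(9a/\lambda)^m$. Apply Proposition \ref{prop:pot} with $k=m-1$.

\emph{Step 2: the claim.} Define recursively $w_0=0$ and
\[
w_{t+1}=w_t+sb_{t+1}1_{\{t<\tau\}},\qquad Z_t=S_t(z+w_t),\qquad V_t=\E_t|\Delta Z_{t+1}|^2,
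\]
where $\tau$ is the first $t$ at which $|w_t|\ge2a$, or $\sum_{u<t}V_u\ge4M^2$, or $t=n$. Then $|w_t|\le3a$, so $Z_t\in I_t$ for $t\le n$. The process $Z$ is a martingale, because
\begin{equation}\label{eq:cov}
\E^\P[\Delta Z_{t+1}\,|\,\Fc_t,b_{t+1}]=sS_tb_{t+1}1_{\{t<\tau\}}.
\end{equation}
We have $\E^\P|w_\tau|^2\le a^2$ and $\E^\P\sum_{t<n}V_t\le M^2$. Markov's inequality gives $\P[\tau<n]\le1/2$, and hence $\E^\P[\tau]\ge n/2$.

Identify $\Om_1$ with $[0,1]$ by a Borel isomorphism. Let $\sigma^i=1$ if $\om_T\le u$, and $\sigma^i=-1$ otherwise. As $u$ runs through $[0,1]$, the mean $\E_n[S_T^i(1+\lambda\sigma^i)]$ increases continuously from $(1-\lambda)S_n^i$ to $(1+\lambda)S_n^i$. Take the least $u=u^i(\om^n)$ at which it equals $Z_n^i$. Then $Z_T=S_T(\1+\lambda\sigma)$ extends the martingale to date $T$. Define
\[
\xi(y)=8\kappa c\,\sigma\cdot(y-Z_T)+\nu\tau/2 .
\]
Since $Z_T$ is a corner of $I_T$, we have $\xi(y)=-8\kappa c|y-Z_T|_1+\nu\tau/2$ for $y\in I_T$. In particular $\|\xi\|\le1$. Lemma \ref{lem:weak}(iii) gives
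\begin{equation}\label{eq:true}
\Pi(\xi)\ge n\nu/4 .
\end{equation}

\emph{Step 3: trading before $\tau$.} Put $D=X-Z$ and
\[
\kappa_t=\kappa\Big(1+\frac tn+72\kappa\sum_{u<t}V_u\Big).
\]
As $\sum_{u<\tau}V_u\le5M^2$, we have $\kappa\le\kappa_t\le3\kappa$ for $t\le\tau$. Use the strategy
\[
H_{t+1}=\tfrac12p_t+\kappa_{t+1}D_t\quad(t<\tau),\qquad H_{t+1}=4\kappa D_\tau\quad(t\ge\tau).
\]
Fix $\Pb\in\Pcb$, write $\bar\E_t$ for its conditional expectation given $\Fcb_t$, and set
\[
L_t=2(H\circ X)_t-\phi_t-\kappa_t|D_t|^2+\nu t .
\]
We claim that $\exp(L_{t\wedge\tau}/2)$ is a supermartingale. On $\{t<\tau\}$, let $q=\ell R_tb_{t+1}$. Then $\Delta L_{t+1}=A+A'+\nu$, where
\begin{align*}
A&=(p_t+q)\cdot\Delta X_{t+1}-\Delta\phi_{t+1},\\
A'&=(2\kappa_{t+1}D_t-q)\cdot\Delta X_{t+1}-\kappa_{t+1}|D_{t+1}|^2+\kappa_t|D_t|^2 .
\end{align*}
Put $U=(2\kappa_{t+1}D_t-q)\cdot\Delta Z_{t+1}$. Using $\Delta X=\Delta Z+\Delta D$ and $|q|^2\le m\ell^21_{\{R_t\ne0\}}$, we get
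\begin{align*}
A'&=U-q\cdot\Delta D_{t+1}-\kappa_{t+1}|\Delta D_{t+1}|^2-(\kappa_{t+1}-\kappa_t)|D_t|^2\\
&\le U+\frac{m\ell^2}{4\kappa}1_{\{R_t\ne0\}}-\Big(\frac\kappa n+72\kappa^2V_t\Big)|D_t|^2 .
\end{align*}
Moreover $|U|\le7\kappa M^2\le1$. By \eqref{eq:cov},
\[
\bar\E_t[U]=-\ell s\sum_iR_t^{ii}S_t^i\le-\frac{\ell s}c1_{\{R_t\ne0\}},\qquad
\bar\E_t[U^2]\le72\kappa^2|D_t|^2V_t+2m\ell^2M^21_{\{R_t\ne0\}} .
\]
Since $2M^2\le1/(4\kappa)$ and $\ell s/c-m\ell^2/(2\kappa)=\nu$, inequality \eqref{eq:mgf} yields
\[
\log\bar\E_t[e^{A'}]\le-\nu1_{\{R_t\ne0\}}-\frac\kappa n|D_t|^2 .
\]
If $\theta_t\notin J_t$, then $|D_t|\ge a/c$, so $\kappa|D_t|^2/n\ge\nu$. Together with \eqref{eq:p3}, this shows in every case that $\log\bar\E_t[e^A]+\log\bar\E_t[e^{A'}]\le-\nu$. The Cauchy--Schwarz inequality proves the claim.

\emph{Step 4: trading after $\tau$.} Let $h=4\kappa D_\tau$. As $|h|_\infty\le8\kappa c$,
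\[
\xi(X_T)+h\cdot(X_T-X_\tau)\le\nu\tau/2+h\cdot(Z_T-Z_\tau)-4\kappa|D_\tau|^2 .
\]
The process $Z$ is also a $\Pb$-martingale in the enlarged filtration. We apply \eqref{eq:mgf} with $16\kappa^2M^2\le2\kappa$, and then \eqref{eq:p1} in the form $\phi_\tau\le r|D_\tau|+3acr$. This gives
\begin{align*}
2\log\bar\E_\tau\big[e^{\xi(X_T)+(H\circ X)_T}\big]&\le2(H\circ X)_\tau+\nu\tau-4\kappa|D_\tau|^2\\
&\le L_\tau+\phi_\tau-\kappa|D_\tau|^2\ \le\ L_\tau+\frac{r^2}{4\kappa}+3acr .
\end{align*}
Next, $L_0=-\phi_0-\kappa|X_0-S_0z|^2$ is bounded by \eqref{eq:p2}. By Step 3 and the bound on $\mathcal N$,
\[
2\Pi_G(\xi)\le\frac{r^2}\kappa+3acr+m^{2m}e^2\,n\nu\,N\Big(\frac{9a\ell}{\lambda r}\Big)^m .
\]

\emph{Step 5: the parameters.} Take $r=\eps_1a$, with $\eps_1=\eps_1(m,c)\le1/M$ so small that the first two terms sum to at most $n\nu/8$. The last term is then $C'n\nu N(a/\sqrt n)^m$, with $C'=C'(m,\lambda,c)$. Take $a=\eps_2\min\{1,\sqrt n\,N^{-1/m}\}$, where $\eps_2=\min\{\lambda/6,(8C')^{-1/m}\}$. Then $\Pi_G(\xi)\le n\nu/8$. By \eqref{eq:true} and $n\ge T/2$,
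\[
\Pi(\xi)-\Pi_G(\xi)\ge\frac{n\nu}8\ge\frac{\kappa\eps_2^2}{32m^2c^2}\min\{1,\rho\}.
\]
This proves Theorem \ref{thm:mart}(ii).\qed

\subsection{Proof of Theorems \ref{thm:mart} and \ref{thm:drift} (upper bounds)}

Since $e(N)\le2$, we may assume that $\rho$, respectively $TN^{-1/m}$, is below a small constant. Let $\Gamma\subset\Lambda$ be the uniform product grid with $\lfloor N^{1/m}\rfloor\ge2$ points per axis, endpoints included. Its mesh satisfies $\delta\le6N^{-1/m}$. We use the prices $S_t\Gamma$. To \emph{round} a point of $\Lambda$ or $I_t$ is to move each coordinate to one of its two neighbors in the grid, using fresh randomness and preserving the mean.

Fix $\|\xi\|\le1$ and a triple $(\P,\Q,Z)$ in \eqref{eq:dual}. As $\Pi(\xi)\ge-1$, we may assume $\Ec(\Q,\P)\le3$. Let $\P_t$ and $\Q_t$ be the kernels, and choose a Borel version of $Z$ with $Z_t\in I_t$ everywhere.

\paragraph{A common scheme.} We build a measure $\Q'$ with two regimes, running and stopped, starting in the running regime. Suppose that the process is running at date $t$. We will specify $u_t\in[0,1]$, $\P_t'\in\Pc_t$ and $\vartheta_t\in\Lambda$ as functions of $(\om^t,X_t)$.
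\begin{itemize}
\item With probability $1-u_t$ it keeps running. Then $\om_{t+1}$ has law $\Q_t$, and $X_{t+1}$ is chosen by a rule given below.
\item With probability $u_t$ it stops. Then $\om_{t+1}$ has law $\P'_t$, and later coordinates follow martingale kernels. We round $\vartheta_t$ to a point $\vartheta\in\Gamma$, and put $X=S\vartheta$ from date $t+1$ on.
\end{itemize}
Define $\P'$ in the same way, with $\P_t$ in place of $\Q_t$. By convexity, the $\P'$-law of $(\om,\theta)$ is in $\Pcb$.

The $\Q'$-law of $\om^t$, restricted to the event of running at $t$, is at most its $\Q$-law. The chain rule for entropy therefore gives $\Ec(\Q',\P')\le\Ec(\Q,\P)$. Also, $\|\xi\|\le1$ implies $|\xi(y)-\xi(y')|\le\lambda^{-1}|(y-y')/S_T|_\infty$. Suppose that $X$ is a $\Q'$-martingale and that $|(X_T-Z_T)/S_T|_\infty\le\delta'$ whenever the process never stops. Then Lemma \ref{lem:weak}(ii) gives
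\begin{equation}\label{eq:scheme}
\Pi_G(\xi)\ge\E^\Q[\xi(Z_T)]-\Ec(\Q,\P)-2\Q'[\text{stop}]-\delta'/\lambda .
\end{equation}

\paragraph{Proof of Theorem \ref{thm:drift}(i).} While running, let $X_t$ be a rounding of $Z_t$. Take $u_t=u:=\delta/((1-\lambda)\beta)\le1$ and $\vartheta_t=X_t/S_t$. The vector $w=(1-u)(X_t-Z_t)/(uX_t)$ lies in $[-\beta,\beta]^m$. Let $\P'_t$ be the mixture of the $\P_t^v$ with weights $\prod_i(1+v^iw^i/\beta)/2$. It gives $S_{t+1}$ the mean $S_t(\1+w)$. The conditional mean of $X_{t+1}$ is then $(1-u)Z_t+uX_t(\1+w)=X_t$. So \eqref{eq:scheme} applies with $\Q'[\text{stop}]\le Tu$ and $\delta'=\delta$, and \eqref{eq:dual} gives the result.\qed

\paragraph{Proof of Theorem \ref{thm:mart}(i).} \emph{Step 1: a margin.} Let $\eps=9c\sqrt{\rho\log(1/\rho)}$. We may assume $\eps\le\lambda/(8c)$. Fix a $C^2$ function $\chi:\R\to[-1,1]$ that equals $-1$ on $(-\infty,1-\lambda/2]$ and $1$ on $[1+\lambda/2,\infty)$. Set
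\[
\chi^i_t=\chi(Z_t^i/S_t^i),\qquad Y_t=Z_t-\eps\chi_t,\qquad\mu_t=-\eps\,\E^{\Q_t}[\Delta\chi_{t+1}].
\]
Then $Y_t+[-\eps,\eps]^m\subset I_t$, and $\mu_t$ is the $\Q$-drift of $Y$. We claim that
\begin{equation}\label{eq:drift}
\E^\Q\sum_t|\mu_t|_\infty\le C\eps .
\end{equation}
Fix $i$, and let $d_t=\E^{\Q_t}[\Delta S^i_{t+1}]$, $q_1=\E^\Q\sum_t|d_t|$ and $q_2=\E^\Q\sum_t|\Delta S^i_{t+1}|^2$. Expanding $(S_T^i)^2$ gives $q_2\le c^2+2cq_1$. Put $U_t=\operatorname{sign}(d_t)\Delta S_{t+1}^i/(4c)$. Since $e^{u-u^2}\le1+u$ for $|u|\le1/2$, and $S$ is a $\P$-martingale, we have $\E^\P[\exp\sum_t(U_t-U_t^2)]\le1$. Hence
\[
\frac{q_1}{4c}-\frac{q_2}{16c^2}\le\Ec(\Q,\P)\le3 .
\]
These two inequalities bound $q_1$ and $q_2$ in terms of $c$. Finally, $Z$ is a bounded $\Q$-martingale. Taylor's formula for $(z,s)\mapsto\chi(z/s)$ on $[0,2c]\times[c^{-1},c]$ now gives \eqref{eq:drift}.

\emph{Step 2: the martingale.} Let $X_0$ be a rounding of $Y_0$. Write $\zeta_t=X_t-Y_t$, and always take $\P_t'=\P_t$. If $|\zeta_t|_\infty>\eps$, take $u_t=1$ and $\vartheta_t=X_t/S_t$. Otherwise, the running rule is to round $Y_{t+1}+\zeta_t\in I_{t+1}$, and with $K=4c/\lambda$ we take
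\[
u_t=\frac{K|\mu_t|_\infty}{1+K|\mu_t|_\infty},\qquad y=X_t-\frac{\mu_t}{K|\mu_t|_\infty},\qquad\vartheta_t=y/S_t .
\]
If $\mu_t=0$ we put $y=X_t$.

We must check that $y\in I_t$. We have $|y^i-Z_t^i|\le2\eps+1/K\le\lambda S_t^i/2$. So $y^i$ could exceed the ask price only if $Z_t^i/S_t^i>1+\lambda/2$. But then $\chi_t^i=1$, so $\mu_t^i\ge0$ and $y^i\le X_t^i$. The bid side is symmetric. Since $(1-u_t)(X_t+\mu_t)+u_ty=X_t$, the process $X$ is a $\Q'$-martingale.

\emph{Step 3: the error.} While running, $\zeta_t$ is the sum of the rounding errors so far. Their coordinates are martingale differences bounded by $c\delta$. By the maximal Azuma inequality and \eqref{eq:drift},
\[
\Q'[\text{stop}]\le2m\exp\Big(-\frac{\eps^2}{2Tc^2\delta^2}\Big)+KC\eps\le2m\rho+KC\eps .
\]
If the process never stops, then $|X_T-Z_T|_\infty\le2\eps+c\delta$. As $\delta\le6\sqrt\rho$, the result follows from \eqref{eq:scheme} and \eqref{eq:dual}.\qed

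\subsection{Proof of Theorem \ref{thm:drift} (lower bound)}

Fix $G$, and put $\beta'=\min\{\beta,\lambda/3\}$ and $\delta=\beta'N^{-1/m}/5$. We build a finite set $A$ of paths in rounds of $L$ periods.

Suppose that a round starts at date $t$ with $S_t=y$. We allow the two successors $\om_{t+1}=(1\pm\beta')\1$. For $s\in[0,\beta']^m$, the \emph{targets} $y_\pm=y(\1\pm s)$ lie in the spreads at the respective successors. Choose $s$ so that every fictitious price $x$ at either successor satisfies
\begin{equation}\label{eq:miss}
|(x-y_\pm)/y|_\infty\ge\delta
\end{equation}
for the corresponding target. This is possible because each of the $2N$ prices excludes a cube of side $2\delta$, and $2N(2\delta)^m<(\beta')^m$.

From each successor we continue along one path. On it, the ratio $y_\pm/S$ stays in $\Lambda$ and moves by geometric interpolation to $(1-\lambda)\1$, then to $(1+\lambda)\1$, and then to $\1$. Thus the target is first the bid price, then the ask price, and finally the mid price. This can be done with admissible returns in $L-1$ periods, for an integer $L=L(\lambda,\beta)$. We perform $K=\lfloor T/L\rfloor$ rounds and then keep $S$ constant.

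Let $\xi$ pay $1_A$ in cash. The uniform law on $A$ belongs to $\Pc$, and under it the current target, started at $S_0$, is a martingale in the spread. Lemma \ref{lem:weak}(iii) gives $\Pi(\xi)\ge1$.

We now superhedge $\xi$ in the fictitious market. Let $\varrho=(1-\lambda)/8$, and suppose that the wealth at the start of a round is $w>0$. At date $t+1$, the investor observes $X_{t+1}=x$ and picks a coordinate $i$ that realizes \eqref{eq:miss}. If $x^i<y_\pm^i$, she holds $\varrho w/y^i$ shares until the target is the bid price. If $x^i>y_\pm^i$, she shorts that number until the target is the ask price. If the path leaves the tree of $A$, she closes the position and stops trading.

All prices at which she trades asset $i$ in this round lie in $[0,8y^i/(1-\lambda)]$, so her wealth stays nonnegative. On $A$, it grows by a factor of at least $1+\varrho\delta$ per round. Hence $\Pi_G(\xi)\le(1+\varrho\delta)^{-K}$, and
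\[
\Pi(\xi)-\Pi_G(\xi)\ge\frac{K\varrho\delta}{1+K\varrho\delta}\ge\frac12\min\{1,K\varrho\delta\}.
\]
As $K\ge T/(2L)$, this proves Theorem \ref{thm:drift}(ii).\qed

\subsection{Proof of Theorem \ref{thm:stair}}

(i) Lemma \ref{lem:weak}(iii), with $Z_t^i=1+\lambda\E^\P[\operatorname{sign}W_T^i\,|\,\Fc_t]$, gives $\Pi(\xi_T)\ge\alpha\lambda\E^\P|W_T|_1$. By \eqref{eq:notrade} and the bounded differences inequality,
\[
\Pi(\xi_T)\le\log\E^\P\big[e^{\alpha\lambda|W_T|_1}\big]\le\alpha\lambda\E^\P|W_T|_1+m\alpha^2\lambda^2/2 .
\]
Finally, $\E^\P|W_T|_1\to m\sqrt{2/\pi}$.

(ii) Fix $\kappa>0$ and $r\in(0,1/M]$. Apply Proposition \ref{prop:pot} with $n=T$, $z=\1$, $J_t=\{1,\dots,N_T\}$, $\ell=2\alpha/\sqrt T$ and $\nu=m\ell^2/(8\kappa)$. Then $T\nu$ does not depend on $T$, so the last term in \eqref{eq:p2} tends to zero. Put $Y=X-\1$ and
\[
H_{t+1}=-\alpha W_t+2\kappa Y_t+p_t/2 .
\]
Summation by parts and $|Y_T|^2\le m\lambda^2$ give
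\begin{align*}
2\big(\xi_T(X_T)+(H\circ X)_T\big)&\le2\kappa m\lambda^2+\sum_t\Big((p_t+\ell b_{t+1})\cdot\Delta Y_{t+1}+\ell b_{t+1}\cdot Y_t-2\kappa|\Delta Y_{t+1}|^2\Big)\\
&\le2\kappa m\lambda^2+\sum_tA_t+\sum_tU_t,
\end{align*}
where we completed the square and set
\begin{align*}
A_t&=(p_t+\ell R_tb_{t+1})\cdot\Delta X_{t+1}+\nu1_{\{R_t=0\}},\\
U_t&=\ell b_{t+1}\cdot Y_t+\frac\nu m|b_{t+1}-R_tb_{t+1}|^2-\nu1_{\{R_t=0\}} .
\end{align*}
By \eqref{eq:p1}--\eqref{eq:p3}, $\log\E^{\Pb}[\exp\sum_tA_t]\le3rM+o(1)$, uniformly in $\Pb\in\Pcb$. The variable $U_t$ is $O(T^{-1/2})$. Its conditional mean is at most $\nu k/m$, and its conditional second moment is at most $m\ell^2\lambda^2+O(T^{-3/2})$. Hence
\[
\log\E^{\Pb}\Big[\exp\sum_tU_t\Big]\le\frac{\alpha^2k}{2\kappa}+2m\alpha^2\lambda^2+o(1).
\]
The Cauchy--Schwarz inequality gives
\[
\limsup_T\Pi_{G_T}(\xi_T)\le\kappa m\lambda^2+\frac{\alpha^2k}{4\kappa}+m\alpha^2\lambda^2+\frac32rM .
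\]
The infimum of the right side over $\kappa$ and $r$ is $\alpha\lambda\sqrt{km}+m\alpha^2\lambda^2$. A diagonal choice of $(\kappa,r)$, and of the corresponding coins, proves (ii).

(iii) Split the assets into $m/k$ groups of size $k$. Assign to the groups consecutive blocks of $\lfloor Tk/m\rfloor$ periods. At dates strictly inside its block, an asset uses the uniform grid of $2n_T+1$ points in $[1-\lambda,1+\lambda]$. At other dates it uses $\{1-\lambda,1,1+\lambda\}$. We can choose $n_T$ with $n_T/\sqrt T\to\infty$ and $3^{m-k}(2n_T+1)^k\le N_T$ for large $T$.

Fix $\eps\in(0,1)$. Let $\widetilde W^i$ be the increment of $W^i$ over the block of asset $i$, and put $Z_t^i=1+(1-\eps)\lambda\E^\P[\operatorname{sign}\widetilde W^i\,|\,\Fc_t]$. Let $\om$ have law $\P$. Set $X^i=1$ up to the start of the block, and keep $X^i$ constant after its end. Within the block, obtain $X_{t+1}^i$ by rounding $X_t^i+\Delta Z_{t+1}^i$ to the grid of date $t+1$. Once $|X_t^i-Z_t^i|>\eps\lambda$ has occurred, omit the increments $\Delta Z^i$.

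Then $X$ is a martingale under a law in $\Pcb$. The rounding errors before the last date of the block have total variance at most $T\lambda^2/n_T^2\to0$. By Kolmogorov's inequality, the value before the last rounding differs from $Z_T^i$ by a bounded variable that tends to zero in probability. The last rounding is unbiased given $\om$, and $W_T$ is bounded in $L^2$. Hence
\[
\E[W_T^i(X_T^i-1)]=(1-\eps)\lambda\,\E|\widetilde W^i|+o(1)\longrightarrow(1-\eps)\lambda\sqrt{2k/(\pi m)} .
\]
Sum over $i$, apply Lemma \ref{lem:weak}(ii) with $\Q'=\P'$, and let $\eps\to0$.\qed

\begin{Remark}
If the prices $x_t^j$ in Theorem \ref{thm:stair}(ii) are deterministic, then so are the functions $\psi_t$, and any coin sequence works in Proposition \ref{prop:pot}. For such grids, which may still vary with time, the bound holds on the finite tree with $\Om_1=\{-1,1\}^m$, the uniform prior and $b_t=\om_t$. The claim then does not depend on the grid.
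\end{Remark}

\appendix
\section{A technical lemma}

We use the Hobby--Rice theorem \cite{HR}. It states that, for an atomless probability on $[0,1]$ and integrable functions $f_1,\dots,f_k$, there are points $0\le u_1\le\dots\le u_k\le1$ such that the function alternating between $1$ and $-1$ on the resulting intervals is orthogonal to every $f_j$.

\begin{Lemma}\label{lem:coin}
Let Assumption \ref{ass:A} hold, and let $f_1,\dots,f_k$ be bounded Borel functions on $\Om_{t+1}$. There is a Borel map $b:\Om_{t+1}\to\{-1,1\}^m$ such that $\E_t[f_j1_{\{b=v\}}]=2^{-m}\E_t[f_j]$ for all $j$, $v$ and $\om^t$.
\end{Lemma}

\begin{proof}
The space $\Om_1$ is uncountable, so we may identify it with $[0,1]$ by a Borel isomorphism. Let $\sigma_u$ be the alternating function defined by $u=(u_1,\dots,u_k)$. The function $\sum_j|\E_t[f_j\,\sigma_u(\om_{t+1})]|$ is Borel in $\om^t$. It is continuous in $u$ because $\P_t$ is atomless. By the Hobby--Rice theorem, its minimum over the compact set of ordered $u$ is zero. A Borel minimizer \cite[Theorem 18.19]{AB} defines $b^1$. To obtain $b^{i+1}$, repeat the argument for the functions $f_j1_{\{(b^1,\dots,b^i)=v\}}$, $v\in\{-1,1\}^i$.
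\end{proof}

\end{document}
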